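# Distortion and noise sensitivity of spherical sections of proportional codimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much stability under measurement noise follows from the spherical section property, when the best $m\times n$ matrix with the given null space is used. Let $\tau$ be the least noise amplification on sparse vectors among such matrices with mean-square column norm 1. Suppose that $n/m$ is fixed and large, $m\to\infty$, the sparsity is a sufficiently small fraction of $m$, and $1\le\tau\le\log(n/m)$. Then the least distortion $\Delta$ of a subspace with amplification at least $\tau$ satisfies
$$\sqrt\Delta=\sqrt{2\log(n/m)}+\sqrt{\tfrac{\pi}{2}(\tau^2-1)}+o(1),$$
where the last term vanishes as $n/m\to\infty$. We prove the lower bound for every subspace and construct an example that attains it. In particular, distortion of the optimal order does not guarantee bounded amplification, but distortion $2\log(n/m)+O(\sqrt{\log(n/m)})$ does.

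## 1 Introduction

Compressive sensing recovers a sparse vector $\bar{\mathbf x}\in\mathbf R^n$ from $m\ll n$ measurements $\mathbf b=A\bar{\mathbf x}$ by minimizing the 1-norm. Kashin and Temlyakov [12] and Zhang [17] showed that recovery follows from a lower bound on $\|\mathbf v\|_1/\|\mathbf v\|_2$ over the null space of $A$. Vavasis [15] writes this bound as $\sqrt{m/\Delta}$, calls it the spherical section property with distortion $\Delta$, and obtains polylogarithmic distortion for Gaussian and Bernoulli matrices by elementary means. The best order is $\Delta\asymp1+\log(n/m)$, by the work of Kashin [11] and of Garnaev and Gluskin [8].

When the measurements are noisy, the usual hypotheses concern the matrix itself. Examples are the restricted isometry property [3] and the constrained minimal singular value of Tang and Nehorai [14]. For Gaussian matrices there is a precise theory of noise sensitivity [5]. Vavasis singles out noise as the part of the subject that the spherical section property does not reach, because multiplying $A$ on the left preserves its null space but can ruin its stability.

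This leaves open whether a good left multiplier exists. Cahill, Chen and Wang [1] showed that a matrix with the null space property need not be row equivalent to a good restricted isometry. We ask the quantitative question for spherical sections: given only $\Delta$, how much noise amplification remains after the best left multiplication? We answer it for large fixed $n/m$, with sharp constants. The amplification is governed by the amount by which $\sqrt\Delta$ exceeds $\sqrt{2\log(n/m)}$, its asymptotic value for a Gaussian matrix.

## 2 Noise sensitivity of a subspace

Throughout, $V\subset\mathbf R^n$ is a subspace of dimension $n-m$, and $\Pi$ is the orthogonal projector onto $V^\perp$. We put
$$\rho=n/m,\qquad\beta=\sqrt{\pi/2}.$$
The ratio $\rho$ is held fixed whenever $m$ is taken large. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order.

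**Definition 1** ([15]). *The subspace $V$ has* distortion $\Delta$ *if $\|\mathbf v\|_1\ge\sqrt{m/\Delta}\,\|\mathbf v\|_2$ for every $\mathbf v\in V$.*

**Definition 2.** *For $k\ge1$ let $K_k=\{\mathbf x:\|\mathbf x\|_2=1,\ \|\mathbf x\|_1\le\sqrt k\}$. The* noise sensitivity $\tau_k(V)$ *is the infimum of those $\tau$ for which some $m\times n$ matrix $A$ satisfies*
$$\mathrm{null}(A)=V,\qquad\|A\|_F^2\le n,\qquad\|A\mathbf x\|_2\ge1/\tau\ \text{ for all }\mathbf x\in K_k .$$

The minimum of $\|A\mathbf x\|_2$ over $K_k$ is the quantity studied in [14], and the Frobenius normalization is that of [2]. Since $K_k$ contains the coordinate vectors, $1\le\tau_1(V)\le\tau_k(V)$.

To see what the definition measures, let $\bar{\mathbf x}$ have at most $k/4$ nonzero entries and let $\|\mathbf b-A\bar{\mathbf x}\|_2\le\delta$. Let $\xi$ minimize $\|\xi\|_1$ subject to $\|\mathbf b-A\xi\|_2\le\delta$. At least half of the 1-norm of $\xi-\bar{\mathbf x}$ lies on the support of $\bar{\mathbf x}$. Hence $\xi-\bar{\mathbf x}$ is a multiple of a point of $K_k$, and $\|\xi-\bar{\mathbf x}\|_2\le2\tau\delta$. Conversely, any normalized matrix with null space $V$ has a column, say the $j$th, of norm at most $1/\tau_1(V)$. Both vectors $\pm\tau_1(V)\delta\,\mathbf e_j$ are then consistent with $\mathbf b=\mathbf 0$, so no decoder can guarantee an error below $\tau_1(V)\delta$.

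Our main theorem applies to every subspace.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $2\le\Delta\le\rho^{1/100}$. Then there is $\alpha=\alpha(\rho,\Delta)>0$ such that, for all sufficiently large $m$, every $V$ with distortion $\Delta$ satisfies*
$$\sqrt\Delta\ \ge\ \sqrt{2\log\rho}+\sqrt{\tfrac\pi2\left(\tau_k(V)^2-1\right)}-C_0\frac{\log\Delta}{\sqrt{\log\rho}}\qquad\text{for }1\le k\le\alpha m .$$

The inequality cannot be improved beyond its error term, even for $k=1$.

**Theorem 2.** *There are absolute constants $\rho_0,C_1$ with the following property. Let $\rho\ge\rho_0$ and $1\le\tau\le\log\rho$. For all sufficiently large $m$ there is a subspace $V$ with $\tau_1(V)\ge\tau$ and with distortion $\Delta$, where*
$$\sqrt\Delta=\sqrt{2\log\rho}+\sqrt{\tfrac\pi2(\tau^2-1)}+C_1\frac{\log\log\rho}{\sqrt{\log\rho}} .$$

Letting first $m$ and then $\rho$ tend to infinity gives three regimes.

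- If $\Delta=2\log\rho+o(\sqrt{\log\rho})$, the sensitivity tends to 1.
- If $\Delta=2\log\rho+t\sqrt{\log\rho}$ with $t>0$ fixed, the worst sensitivity tends to $\sqrt{1+t^2/(4\pi)}$.
- If $\Delta=C\log\rho$ with $C>2$ fixed, the worst sensitivity is asymptotic to $(\sqrt C-\sqrt2)\sqrt{(2/\pi)\log\rho}$.

Since $\tau_k\ge1$, Theorem 1 contains the lower bound $\Delta\ge c\log\rho$ of [7, 8] in this limit, with $c=2-o(1)$. Our concern is the second term. We note that $\alpha$ and the threshold for $m$ are not explicit, and that we make no claim when $n/m$ grows at a prescribed rate with $m$.

Theorem 1 also shows that nearly optimal sections are rigid. Suppose $\tau_k(V)^2<1+\delta^2$, and scale a suitable $A$ so that the minimum of $\|A\mathbf x\|_2$ on $K_k$ is 1. All columns then have squared norm at least 1, and all but $\delta n$ have squared norm at most $1+\delta$. For any $q\le k$ of the latter, the Gram matrix minus the identity is positive semidefinite with trace at most $q\delta$. These columns therefore form a restricted isometry of order $q$ with constant $q\delta$.

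Theorem 2 is proved in Section 3. Sections 4 and 5 supply two tools, Section 6 constructs vectors of $V$ with small 1-norm, and Section 7 deduces Theorem 1. We end this section with a classical choice of weights, due in this form to Kiefer and Wolfowitz [13].

**Lemma 3.** *There are $c_1,\dots,c_n\in[0,1]$ with $\sum_jc_j=m$ such that $\|\mathbf f\|_\infty^2\le\sum_jc_jf_j^2$ for all $\mathbf f\in V^\perp$.*

*Proof.* Let $\mathbf a_j$ be the columns of an $m\times n$ matrix $A$ with null space $V$. Maximize $\det\sum_jc_j\mathbf a_j\mathbf a_j^T$ over $c_j\ge0$ with $\sum_jc_j=m$. After a left multiplication we may assume $\sum_jc_j\mathbf a_j\mathbf a_j^T=I$. Differentiating toward the vertex $m\mathbf e_j$ gives $\|\mathbf a_j\|_2\le1$. Taking traces shows that equality holds when $c_j>0$, and then $c_j\mathbf a_j\mathbf a_j^T\preceq I$ gives $c_j\le1$. Finally, if $\mathbf f=A^T\mathbf y$, then $\|\mathbf f\|_\infty^2\le\|\mathbf y\|_2^2=\sum_jc_jf_j^2$. □

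## 3 A section with large noise sensitivity

In this section we prove Theorem 2. The matrix has a small group of short columns pointing in all directions, so that no left multiplication can lengthen them all. A block of sparse rows keeps these columns from spoiling the distortion.

We use two facts about an $a\times b$ matrix $G$ with independent $N(0,1)$ entries. First, with probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt{\min(a,b)}+t$ of $\sqrt{\max(a,b)}$; see [4]. The second is Gordon's comparison theorem [9]. Let $U$ be a compact set of unit vectors in $\mathbf R^a$, let $\psi$ be continuous, and let $g_0,\mathbf g,\mathbf h$ be standard Gaussians, independent of each other and of $G$. Then for all $t$,
$$\mathrm{Prob}\Big(\min_{\|\mathbf x\|_2=1}\big[\max_{\mathbf y\in U}\mathbf y^TG\mathbf x+\psi(\mathbf x)\big]+g_0\ge t\Big)\ge\mathrm{Prob}\Big(\max_{\mathbf y\in U}\mathbf h^T\mathbf y+\min_{\|\mathbf x\|_2=1}\big[\mathbf g^T\mathbf x+\psi(\mathbf x)\big]\ge t\Big).\tag{1}$$

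The following parameters are used in this section only:
$$\eta=(\log\rho)^{-4},\quad\kappa=\frac1{(1+4\eta)\tau},\quad\phi=\beta\sqrt{\kappa^{-2}-1},\quad\theta=\sqrt{2\log(\rho/\eta^4)},\quad\theta'=\sqrt{2\log(2/\eta^6)}.$$
Split the rows and columns according to
$$m_1=\lfloor m\theta/(\theta+\phi)\rfloor,\quad m_2=m-m_1,\quad n_2=\lceil m/\eta^2\rceil,\quad n_1=n-n_2 .$$
For large $\rho$ and $m$ we have $\sqrt\eta\le\phi\le\beta\sqrt{\tau^2-1}+4/\log\rho$. It follows that $m_1,m_2\ge\eta m$. We also have $2\theta'^2\le\theta$.

Let $J$ be the $m_2\times n_1$ matrix whose columns run cyclically through the coordinate vectors. With independent standard Gaussian blocks $G,G',G''$, define
$$A=[A_1,A_2]=\begin{pmatrix}G&\kappa G'\\ \sqrt{m_2}\,J&\kappa G''\end{pmatrix},\qquad V=\mathrm{null}(A).$$

**Lemma 4.** *With probability tending to 1 as $m\to\infty$, $A$ has rank $m$ and $\tau_1(V)\ge\tau$.*

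*Proof.* Let $P$ project onto the row space of $J$. With probability tending to 1, $\|GP\|\le3\sqrt m$ and the singular values of $G(I-P)$ are at least $\sqrt{n_1-m}-2\sqrt m$. The rows of $G(I-P)$ are orthogonal to those of $J$, and $m_2JJ^T\succeq(n_1-m)I$. Hence, for large $\rho$,
$$\sigma_{\min}(A_1)\ge\sqrt{n_1-m}-5\sqrt m\ge(1-\eta)\sqrt n .$$
In particular $A$ has rank $m$. Similarly, $\|A_2\|\le\kappa(\sqrt{n_2}+2\sqrt m)\le\kappa(1+2\eta)\sqrt{n_2}$.

Every matrix with null space $V$ has the form $BA$. If $\|BA\|_F^2\le n$, then $\|B\|_F\le1/(1-\eta)$. Some column of $BA_2$ therefore has norm at most
$$\|B\|_F\|A_2\|/\sqrt{n_2}\le\kappa(1+2\eta)/(1-\eta)\le1/\tau .\qquad\square$$

**Lemma 5.** *With probability tending to 1 as $m\to\infty$, $V$ has distortion $(\theta+\phi)^2/(1-\eta)^2$.*

*Proof.* Put $\theta_j=\theta$ for the first $n_1$ indices and $\theta_j=\theta'$ for the rest, and let $\psi(\mathbf x)=\sum_j\theta_j|x_j|$. For unit $\mathbf x$,
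$$\mathbf g^T\mathbf x+\psi(\mathbf x)\ge-\Big(\sum_j(|g_j|-\theta_j)_+^2\Big)^{1/2}.$$
Since $E(|g_j|-\theta_j)_+^2\le e^{-\theta_j^2/2}$, the sum has mean at most $2\eta^4m$. By the law of large numbers, the right side is at least $-2\eta^2\sqrt m$ with probability tending to 1. The same holds if only the last $n_2$ indices are used.

Apply (1) to $[G,G']$ with $U$ the unit sphere, and to $G''$ with $U=\{\pm m_2^{-1/2}\}^{m_2}$. The maxima of $\mathbf h^T\mathbf y$ are asymptotic to $\sqrt{m_1}$ and $\sqrt{m_2}/\beta$. As $m_1,m_2\ge\eta m$, with probability tending to 1 we have, for all $\mathbf u\in\mathbf R^n$ and $\mathbf u'\in\mathbf R^{n_2}$,
$$\|[G,G']\mathbf u\|_2+\psi(\mathbf u)\ge(1-\eta)\sqrt{\frac{m\theta}{\theta+\phi}}\,\|\mathbf u\|_2,\tag{2}$$
$$\frac{\|G''\mathbf u'\|_1}{\sqrt{m_2}}+\theta'\|\mathbf u'\|_1\ge\frac{1-\eta}\beta\sqrt{\frac{m\phi}{\theta+\phi}}\,\|\mathbf u'\|_2.\tag{3}$$

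Let $\mathbf x=(\mathbf x_1,\mathbf x_2)\in V$ have $\|\mathbf x\|_1=1$, and put $t=\|\mathbf x_2\|_1$. Take $\mathbf u=(\mathbf x_1,\kappa\mathbf x_2)$ and $\mathbf u'=\kappa\mathbf x_2$. Then $[G,G']\mathbf u=\mathbf 0$ and $\|G''\mathbf u'\|_1/\sqrt{m_2}=\|J\mathbf x_1\|_1\le1-t$. Also $\|\mathbf x\|_2^2=\|\mathbf u\|_2^2+(\phi/\beta)^2\|\mathbf u'\|_2^2$. So (2) and (3) give
$$\|\mathbf x\|_2^2\le\frac{\theta+\phi}{(1-\eta)^2m}\left[\frac{(\theta(1-t)+\kappa\theta't)^2}\theta+\phi\,(1-t+\kappa\theta't)^2\right].$$
The bracket is convex in $t$ and equals $\theta+\phi$ at $t=0$. At $t=1$ it equals $\kappa^2\theta'^2(1/\theta+\phi)$. This is at most $2\theta'^2\le\theta$, because $\kappa^2\phi=\beta\kappa\sqrt{1-\kappa^2}<1$. The bracket is therefore at most $\theta+\phi$ on $[0,1]$. □

Since $\theta=\sqrt{2\log\rho}+O(\log\log\rho/\sqrt{\log\rho})$, the two lemmas and the upper bound on $\phi$ prove Theorem 2.

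## 4 Replacing a Gaussian vector by a short sum

To prove Theorem 1 we will make a computation for a Gaussian vector and transfer it to a sum of boundedly many nearly sparse vectors. This section provides the transfer. It rests on the classical relation between Hermite polynomials and multilinear symmetric statistics; see Dynkin and Mandelbaum [6]. We have no control of the summands beyond their second moments, and we compensate by giving them random sizes spread over many scales.

Let $\Gamma$ be a standard Gaussian vector in $\mathbf R^q$ and $F$ a polynomial on $\mathbf R^q$. Let $F_d$ be the symmetric $d$-linear form $E\,\nabla^dF(\Gamma)$. For $X_1,\dots,X_N\in\mathbf R^q$ define
$$\widehat F(X)=\sum_{d\ge0}\ \sum_{l_1<\dots<l_d}F_d(X_{l_1},\dots,X_{l_d}).$$
The map $F\mapsto\widehat F$ is linear, and $\widehat F(X)=F(\sum_lX_l)$ when $F$ is linear. If $F(\Gamma)=\zeta(B\Gamma)$ and $B$ has orthonormal rows, then $\widehat F(X)=\widehat\zeta(BX_1,\dots,BX_N)$.

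**Lemma 6.** *If the $X_l$ are independent, have mean zero, and satisfy $\sum_lEX_lX_l^T\preceq I$, then $E\widehat F(X)^2\le EF(\Gamma)^2$.*

*Proof.* The terms defining $\widehat F$ are orthogonal. Put $\Sigma=\sum_lEX_lX_l^T$. Adding the nonnegative contributions of repeated indices gives
$$E\widehat F(X)^2\le\sum_d\frac{\langle F_d,\Sigma^{\otimes d}F_d\rangle}{d!}\le\sum_d\frac{\|F_d\|_F^2}{d!}=EF(\Gamma)^2 .$$
The last step is Parseval's identity for the Hermite expansion. □

Given a positive integer $T$, let $N=16^T$. Let $h$ be a symmetric random variable with
$$\mathrm{Prob}\big(|h|=2^t/\sqrt N\big)=4^{-t}/T\qquad(t=1,\dots,T),$$
and $h=0$ otherwise. Then $NEh^2=1$ and $NEh^4\le4^{-T}$. Summing a geometric series gives, for $a\ge0$ and $\gamma>0$,
$$N\,E\big[a|h|\,\mathbf 1_{a|h|>\gamma}\big]\le\frac{2a^2}{\gamma T}.\tag{4}$$

**Lemma 7.** *Let $\zeta$ be a polynomial on $\mathbf R^2$ and let $\eta>0$. For all sufficiently large $T$, the following holds for every random vector $\mathbf u\in\mathbf R^2$ that is independent of $h$ and has $E\mathbf u\mathbf u^T\preceq I$. If $X_1,\dots,X_N$ are independent copies of $h\mathbf u$, then*
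$$E|\widehat\zeta(X)|\le E|\zeta(\Gamma)|+\eta .$$

*Proof.* Otherwise there is a sequence of counterexamples with $T\to\infty$. Put $\gamma=T^{-1/2}$ and $X_l'=X_l\mathbf 1_{\|X_l\|_2\le\gamma}$. These vectors are symmetric, and (4) gives $\sum_lE\|X_l-X_l'\|_2\le4/\sqrt T$.

The function $\widehat\zeta$ is affine in $X_l$, and its gradient is $\widehat{\nabla\zeta}$ evaluated at the other variables. Replace the $X_l$ by the $X_l'$ one at a time and apply Lemma 6 to this gradient. We obtain
$$E|\widehat\zeta(X)-\widehat\zeta(X')|\le\frac4{\sqrt T}\big(E\|\nabla\zeta(\Gamma)\|_2^2\big)^{1/2}\to0 .$$

Pass to a subsequence on which $\sum_lEX_l'X_l'^T$ converges, say to $\Sigma\preceq I$. Because $\|X_l'\|_2\le\gamma\to0$, the central limit theorem shows that $\sum_lX_l'$ converges in distribution to $\Gamma'\sim N(0,\Sigma)$. For the same reason, $\sum_lX_l'X_l'^T\to\Sigma$ and $\sum_l\|X_l'\|_2^d\to0$ for $d\ge3$, both in probability. Realize $\Gamma$ as $\Gamma'$ plus an independent Gaussian vector.

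The Hermite polynomials have the generating function $\exp(\mathbf t^T\Gamma-\|\mathbf t\|_2^2/2)$. Their transforms have the generating function
$$\prod_l(1+\mathbf t^TX_l')=\exp\Big(\sum_{d\ge1}\frac{(-1)^{d-1}}d\sum_l(\mathbf t^TX_l')^d\Big),$$
understood as a formal series in $\mathbf t$. Each coefficient is a fixed polynomial in the power sums of the $X_l'$. So the coefficients converge jointly in distribution to those of
$$\exp(\mathbf t^T\Gamma'-\mathbf t^T\Sigma\mathbf t/2)=E\big[\exp(\mathbf t^T\Gamma-\|\mathbf t\|_2^2/2)\mid\Gamma'\big].$$
Thus $\widehat\zeta(X')$ converges in distribution to $E[\zeta(\Gamma)\mid\Gamma']$. Its second moments are bounded by Lemma 6, so $E|\widehat\zeta(X')|$ converges to $E\big|E[\zeta(\Gamma)\mid\Gamma']\big|\le E|\zeta(\Gamma)|$. This is a contradiction. □

## 5 An entrywise approximate inverse

In this section we show that a matrix bounded below on sparse vectors has an approximate inverse in an entrywise sense, even if its rank is small. Entrywise inverses are familiar from the debiased Lasso [10]. We need one that also lies between $0$ and $I$. For an $n\times n$ matrix $X$, write
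$$|X|=\|X\|_F/\sqrt n,\qquad\langle X,X'\rangle=\mathrm{tr}(X^TX')/n,\qquad\mu(X)=\frac1n\sum_{i,j}X_{ij}^4 .$$

**Lemma 8.** *For $M\ge1$ and $\epsilon>0$ there is a number $k_0$, independent of $n$, with the following property. Suppose $0\preceq H\preceq MI$, and $\mathbf x^TH\mathbf x\ge\|\mathbf x\|_2^2$ whenever $\mathbf x$ has at most $k_0$ nonzero entries. Then there is a symmetric $Y$ with*
$$0\preceq Y\preceq I,\qquad\mu(YH-I)\le\epsilon,\qquad\mu(YHY-Y)\le\epsilon .$$

*Proof.* Fix $\delta\in(0,1)$. Implied constants in this proof depend only on $M$.

We first find a gap in the sizes of the entries of $H$. For $0<a\le1$, let $B_a$ consist of the entries of $H$ of magnitude greater than $a$. Each row of $B_a$ has at most $M^2/a^2$ nonzero entries and has 1-norm at most $M^2/a$. So its spectrum lies in $[-M^2/a,M^2/a]$. Let $\chi(t)=\min(\max(t,1),M)$, and choose polynomials $q_0,q_1,q_2$ such that on this interval
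$$|q_0-1/\chi|\le\delta,\qquad|q_1^2-(1-t)_+|\le\delta,\qquad|q_2^2-(t-M)_+|\le\delta .$$
There is $K(a)\ge1$, depending only on $a,\delta,M$, that bounds the number of nonzero entries and the 1-norm of every row of every $q_i(B_a)$.

Define $a_1=1$ and $a_{l+1}=\min(a_l,\delta/K(a_l)^2)$. The differences $B_{a_{l+1}}-B_{a_l}$ have disjoint supports and $|H|\le M$. Hence $|B_{a_{l+1}}-B_{a_l}|\le\delta$ for some $l\le\lceil M^2/\delta^2\rceil$. Let $k_0$ be the largest $K(a_l)$ over this range. For the chosen $l$, put $B=B_{a_l}$ and $Q_i=q_i(B)$, and write
$$H=B+B'+R,\qquad|B'|\le\delta,\qquad|R|\le M,\qquad\max_{i,j}|R_{ij}|\le a_{l+1}.$$
All entries of $Q_iR$ and of $Q_iRQ_i$ are then at most $\delta$ in magnitude.

Next we show that $B$ is close to $\chi(B)$. For $D_1=(I-B)_+$ we have $|D_1|=O(1)$ and
$$|D_1|^2=\langle D_1,I-B\rangle=\langle Q_1^2,I-H\rangle+\langle Q_1^2,R\rangle+O(\delta).$$
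The first term on the right is nonpositive, since every column of $Q_1$ has at most $k_0$ nonzero entries. The second is the mean diagonal entry of $Q_1RQ_1$, so it is at most $\delta$. The same argument applies to $D_2=(B-MI)_+$, using $Q_2$ and $H\preceq MI$. Thus $|B-\chi(B)|=|D_2-D_1|=O(\sqrt\delta)$.

Take $Y=\chi(B)^{-1}$. Then
$$YH-I=Y(B-\chi(B)+B')+(Y-Q_0)R+Q_0R .$$
In the norm $|\cdot|$, the matrix $YH-I$ is therefore within $O(\sqrt\delta)$ of $Q_0R$, and $YHY-Y$ is within $O(\sqrt\delta)$ of $Q_0RQ_0$. Let $X$ be either of the two matrices and $X'$ its approximation. Since $\|X\|\le M+1$ and $X_{ij}^4\le2X_{ij}^2\big((X-X')_{ij}^2+\delta^2\big)$, we get
$$\mu(X)\le2(M+1)^2\big(|X-X'|^2+\delta^2\big)=O(\delta).$$
A small enough $\delta$ finishes the proof. □

## 6 Construction of a null vector

From now on $V$ has distortion $\Delta$, with $2\le\Delta\le\rho^{1/100}$. In this section we show that no random element of $K_k$ can have too small a covariance modulo $V$. Put $s=m/\Delta$. We use the distortion in the form
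$$\sqrt s\,\|\mathbf u\|_2\le\|\mathbf u\|_1+\|\mathbf z\|_1+\sqrt m\,\|\mathbf z\|_2\qquad\text{whenever }\Pi\mathbf u=\Pi\mathbf z.\tag{5}$$
Fix the parameters
$$\eta=\frac1{100\Delta},\quad L=\eta^{-5},\quad p=\frac{\eta^{-12}}\rho,\quad M=\frac\rho{\eta^3},\quad M_1=\frac{5M}{\eta^2},\quad\sigma=(1+20\eta)\frac n{\sqrt s}.$$
Because $1/\eta\le\Delta^8$, we have $p\le\Delta^{96}/\rho\le1/2$.

Both terms of Theorem 1 come from one function of two independent $N(0,1)$ variables $g,y$. Choose $t_0\ge0$ with $\mathrm{Prob}(g\ge t_0)=p$, and set
$$\theta=E[g\mid g\ge t_0],\qquad\zeta_0(g,y)=\frac{\beta y}p\,\mathbf 1_{g\,\mathrm{sign}(y)\ge t_0}.$$
Since $\beta E|y|=1$,
$$E|\zeta_0|=1,\qquad E[\zeta_0\mid y]=\beta y,\qquad E[\zeta_0g]=\theta,\qquad E\zeta_0^2\le2/p .$$
Let $\zeta$ be the Hermite expansion of $\zeta_0$, truncated at a degree high enough that $E|\zeta|\le1+\eta$. Then
$$\zeta=\theta g+\beta y+\zeta',\qquad E\zeta'^2\le E\zeta^2\le2/p,$$
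where $\zeta'$ is a combination of products $\mathrm{He}_a(g)\mathrm{He}_b(y)$ with $a\ge1$ and $a+b\ge2$.

Choose $T$ so that Lemma 7 holds for $\zeta,\eta$ and $4^{-T}\le\eta$. With $N=16^T$, put
$$\alpha=\eta^2/(N\Delta),\qquad k=\alpha m,$$
so that $kN=\eta^2s$. By monotonicity it suffices to prove Theorem 1 for this $k$.

Let $\mathcal W$ be the set of $\mathbf w\in[0,L]^n$ with $\sum_jw_j=n$, and write $W=\mathrm{diag}(\mathbf w)$. Call a centered Gaussian vector $(\mathbf g,\mathbf y)\in\mathbf R^n\times\mathbf R^n$ *admissible* if it has the three properties below. The number $\epsilon$ is fixed in the next lemma.

**Property A1.** Its covariance matrix has norm at most $M_1$.

**Property A2.** Each pair $(g_j,y_j)$ is a standard Gaussian vector in $\mathbf R^2$.

**Property A3.** $\sum_{i\ne j}\big[(Eg_ig_j)^4+(Eg_iy_j)^4\big]\le\epsilon n$.

The admissible covariance matrices form a nonempty compact convex set.

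**Lemma 9.** *There is $\epsilon>0$, depending only on $\rho$ and $\Delta$, such that for every admissible $(\mathbf g,\mathbf y)$ and every $\mathbf w\in\mathcal W$, the vector $F'=(w_j\zeta'(g_j,y_j))_j$ satisfies $E\|\Pi F'\|_2^2\le3\eta^2n$.*

*Proof.* Put $\Lambda_{ij}=E[\zeta'(g_i,y_i)\zeta'(g_j,y_j)]$, so that $E\|\Pi F'\|_2^2=\sum_{i,j}\Pi_{ij}w_iw_j\Lambda_{ij}$. Since $\mathrm{tr}\,\Pi=m$, the diagonal terms contribute at most $2L^2m/p=2\eta^2n$.

For $i\ne j$, let $\nu_{ij}\le2$ be the Frobenius norm of the cross-covariance of $(g_i,y_i)$ and $(g_j,y_j)$. Wick's formula for Hermite polynomials writes $\Lambda_{ij}$ as a linear combination of products of these cross-covariances. Each product has at least two factors because $a+b\ge2$. One factor involves $g_i$ because $a\ge1$. Hence
$$|\Lambda_{ij}|\le K\big(|Eg_ig_j|+|Eg_iy_j|\big)\nu_{ij},$$
with $K$ depending only on $\zeta$. By **A1**, $\sum\nu_{ij}^4\le8nM_1^2$. The Cauchy–Schwarz inequality and **A3** give $\sum_{i\ne j}\Lambda_{ij}^2\le8K^2M_1\sqrt\epsilon\,n$. Since $\|\Pi\|_F\le\sqrt n$, the off-diagonal terms contribute at most $L^2(8K^2M_1\sqrt\epsilon)^{1/2}n$. This is at most $\eta^2n$ for small $\epsilon$. □

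We also allow a small remainder. With $c_j$ from Lemma 3, let $D=\mathrm{diag}(1+\rho c_j)$, so that $I\preceq D\preceq2\rho I$ and $\mathrm{tr}\,D=2n$. Let $\mathcal R$ be the set of $R\succeq0$ with $\mathrm{tr}(D^{-1}R)\le\eta^2n$. Every $R\in\mathcal R$ satisfies
$$\sum_j\sqrt{R_{jj}}\le\sqrt2\,\eta n,\qquad\sqrt{m\,\mathrm{tr}\,R}\le\sqrt2\,\eta n.\tag{6}$$
Define the compact convex sets
$$\mathcal C(\mathbf w)=\big\{\mathrm{Cov}\big(W(\theta\mathbf g+\beta\mathbf y)\big)+R:\ (\mathbf g,\mathbf y)\text{ admissible},\ R\in\mathcal R\big\},\qquad\mathcal S=\mathrm{conv}\{\mathbf v\mathbf v^T:\mathbf v\in K_k\}.$$

**Lemma 10.** *For sufficiently large $m$, there are no $\mathbf w\in\mathcal W$, $C\in\mathcal C(\mathbf w)$ and $S\in\mathcal S$ with $\sigma^2\Pi S\Pi\preceq\Pi C\Pi$.*

*Proof.* Suppose there are. Let $\mathbf r\sim N(0,R)$ be independent of $(\mathbf g,\mathbf y)$, and express all three as linear functions of a standard Gaussian vector $\Gamma\in\mathbf R^{3n}$. Then
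$$W(\theta\mathbf g+\beta\mathbf y)+\mathbf r=Z\Gamma,\qquad ZZ^T=C .$$
Write $S=E\mathbf v\mathbf v^T$, where $\mathbf v$ takes finitely many values in $K_k$. By hypothesis $\Pi\mathbf v$ lies in the range of $\Pi Z$. Using the pseudoinverse, put $\omega=\sigma(\Pi Z)^+\Pi\mathbf v$. The hypothesis gives
$$\Pi Z\omega=\sigma\Pi\mathbf v,\qquad E\omega\omega^T\preceq I.\tag{7}$$

We first show that $\lambda=\|S\|$ is small. Let $\mathbf e$ be a unit eigenvector for $\lambda$, and put
$$\bar{\mathbf v}=E[(\mathbf e^T\mathbf v)\mathbf v]/\sqrt\lambda,\qquad\bar\omega=E[(\mathbf e^T\mathbf v)\omega]/\sqrt\lambda .$$
Then $\|\bar{\mathbf v}\|_2=\sqrt\lambda$, $\|\bar{\mathbf v}\|_1\le\sqrt k\le\eta\sqrt s$, and $\|\bar\omega\|_2\le1$. By (7), we may apply (5) to $\sigma\bar{\mathbf v}$ and $Z\bar\omega$. The part of $Z$ that comes from $\mathbf g,\mathbf y$ has norm at most $L(\theta+\beta)\sqrt{M_1}$, so it contributes $O(\sqrt n)\le\eta n$ to the right side of (5). The part that comes from $\mathbf r$ contributes at most $3\eta n$, by (6). Since $\sigma\sqrt s\ge n$, we get $\sqrt\lambda\le5\eta$.

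Now let $(h_l,\mathbf v_l,\omega_l)$, $l=1,\dots,N$, be independent copies of $(h,\mathbf v,\omega)$, where $h$ is as in Section 4 and is independent of $\mathbf v$. Put $X_l=h_l\omega_l$. Regard $F=(w_j\zeta(g_j,y_j))_j$, the vector $F'$ of Lemma 9, and $\mathbf r$ as polynomial maps of $\Gamma$, and transform them coordinatewise. Define
$$\mathbf u=\sigma\sum_lh_l\mathbf v_l,\qquad\mathbf z=\widehat F(X)-\Pi\widehat{F'}(X)+\widehat{\mathbf r}(X).$$
The map $F-F'+\mathbf r=Z\Gamma$ is linear. Hence $\Pi\mathbf z=\Pi Z\sum_lX_l=\Pi\mathbf u$, by (7). We estimate the expectation of each term of (5).

Lemma 7 and **A2** give $E\|\widehat F\|_1\le(1+2\eta)n$. Lemma 6 gives
$$E\|\widehat F\|_2^2\le2Ln/p\le2\eta^2\rho n,\qquad E\|\Pi\widehat{F'}\|_2^2\le3\eta^2n,\qquad E\widehat r_j^{\,2}\le R_{jj},$$
where the middle bound uses Lemma 9. Together with (6), these imply
$$E\|\mathbf z\|_1\le(1+6\eta)n,\qquad\sqrt m\,E\|\mathbf z\|_2\le5\eta n .$$
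Next, $E\|\mathbf u\|_1\le\sigma\sqrt{kN}=\eta\sigma\sqrt s$. Finally, $x=\|\mathbf u\|_2^2/\sigma^2$ has mean 1 and variance at most
$$NEh^4+2\,\mathrm{tr}\,S^2\le\eta+2\lambda\le2\eta .$$
The inequality $\sqrt x\ge(x+1)/2-(x-1)^2/2$ then gives $E\|\mathbf u\|_2\ge(1-\eta)\sigma$.

Substituting in (5) yields $(1-2\eta)(1+20\eta)\le1+11\eta$, which is false for $\eta\le1/200$. □

## 7 Proof of the main theorem

We now turn Lemma 10 into a matrix $H$ that will serve as $A^TA$, and then bound its trace.

For $\mathbf w\in\mathcal W$, let $\mathcal H(\mathbf w)$ be the set of matrices $H=\Pi H\Pi\succeq0$ such that
$$\mathbf v^TH\mathbf v\ge1\ \text{ for all }\mathbf v\in K_k,\qquad\mathrm{tr}(HC)\le\sigma^2\ \text{ for all }C\in\mathcal C(\mathbf w).\tag{8}$$
This set is nonempty. Indeed, by Lemma 10 the compact convex set of matrices $\Pi(C-\sigma^2S)\Pi$ misses the positive semidefinite cone. A separating hyperplane gives $H=\Pi H\Pi\succeq0$ with $\mathrm{tr}(HC)<\sigma^2\mathrm{tr}(HS)$ for all $C$ and $S$. The minimum of $\mathbf v^TH\mathbf v$ over $K_k$ is then positive, and we scale it to 1.

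Letting $R$ range over $\mathcal R$ in (8) shows that $\|D^{1/2}HD^{1/2}\|\le\sigma^2/(\eta^2n)\le M$. In particular $\|H\|\le M$. If $\mathbf x$ is a unit vector, then $\mathbf f=H^{1/2}\mathbf x$ lies in $V^\perp$ and has $\mathbf f^TD\mathbf f\le M$. Lemma 3 gives $\|\mathbf f\|_\infty^2\le M/\rho$, and so
$$1\le H_{jj}\le\eta^{-3}\qquad\text{for all }j.\tag{9}$$

We next choose $\mathbf w$ to be concentrated on the largest diagonal entries of $H$. Put $\phi_j=\sqrt{(H_{jj}-1)_+}$, and let $\mathcal W(H)$ be the set of maximizers of $\sum_jw_j\phi_j$ over $\mathcal W$. Consider the set-valued map
$$(\mathbf w,H)\mapsto\mathcal W(H)\times\mathcal H(\mathbf w)$$
on the compact convex set $\mathcal W\times\{H:0\preceq H\preceq MI\}$. It has a closed graph and nonempty convex values. By Kakutani's fixed point theorem, there is a pair with $\mathbf w\in\mathcal W(H)$ and $H\in\mathcal H(\mathbf w)$. Fix this pair and put $\bar\phi=\frac1n\sum_jw_j\phi_j$.

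Fewer than $n/L$ indices have $\phi_j>\bar\phi$, since otherwise equal weights on those indices would give a larger sum. By (9), $\mathrm{tr}(H)/n\le1+\bar\phi^2+\eta^2$. For any $\delta>0$ we have $H+\delta\Pi=A^TA$ for an $m\times n$ matrix $A$ with null space $V$. Rescaling $A$ and letting $\delta\to0$ gives $\tau_k(V)^2\le\mathrm{tr}(H)/n$. Hence
$$\sqrt{\tau_k(V)^2-1}\le\bar\phi+\eta.\tag{10}$$

It remains to bound $\bar\phi$, which we do by testing (8) on one admissible vector. Let $\epsilon_1>0$ be small, depending only on $\rho$ and $\Delta$. For large $m$ we have $k\ge k_0(M,\epsilon_1)$, so Lemma 8 applies to $H$. It gives $Y$ such that $E_1=YH-I$ and $E_2=YHY-Y$ satisfy $\mu(E_1),\mu(E_2)\le\epsilon_1$.

Take independent vectors $\mathbf f\sim N(0,H)$ and $\mathbf f'\sim N(0,I-Y)$. Split $\mathbf f$ into a nearly white part and a remainder:
$$\mathbf g^0=Y\mathbf f+\mathbf f',\qquad\mathbf y^0=\mathbf f-\mathbf g^0 .$$
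Both have covariance of norm at most $M+1$, and
$$E\,\mathbf g^0\mathbf f^T=I+E_1,\qquad E\,\mathbf g^0(\mathbf g^0)^T=I+E_2,\qquad E\,\mathbf g^0(\mathbf y^0)^T=E_1-E_2.\tag{11}$$

Call $j$ *good* if the $j$th diagonal entries of $E_1$ and $E_2$ are at most $\eta^4$ in magnitude. At most $2\epsilon_1\eta^{-16}n$ indices are not good. For good $j$, (11) gives
$$E(g_j^0)^2\le1+\eta^4,\qquad E(y_j^0)^2\le\phi_j^2+3\eta^4,\qquad|Eg_j^0y_j^0|\le2\eta^4 .$$
The pair $(1-\eta)\big(g_j^0,\ y_j^0/(\phi_j+\eta)\big)$ therefore has covariance at most $I$. Use this pair for good $j$, and the zero pair for the other $j$. To each pair add an independent centered Gaussian vector that raises its covariance to $I$, and call the result $(g_j,y_j)$.

Property **A2** holds by construction. The covariance of $(\mathbf g,\mathbf y)$ has norm at most $(M+1)(1+\eta^{-2})+1\le M_1$, which is **A1**. By (11), the sum in **A3** is at most $17\epsilon_1\eta^{-4}n$. So $(\mathbf g,\mathbf y)$ is admissible if $\epsilon_1$ is small enough.

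Put $\mathbf z=W(\theta\mathbf g+\beta\mathbf y)$. We estimate $E\,\mathbf f^T\mathbf z$ from both sides. For good $j$,
$$Ef_jg_j\ge1-2\eta,\qquad Ef_jy_j\ge(1-\eta)\frac{\phi_j^2-\eta^4}{\phi_j+\eta}\ge(1-\eta)(\phi_j-\eta).$$
For the other $j$ both expectations vanish. Since $w_j\le L$ and (9) bounds $\phi_j$, these indices cost at most $\eta n$ when $\epsilon_1$ is small. Thus
$$\frac1nE\,\mathbf f^T\mathbf z\ge(1-2\eta)(\theta+\beta\bar\phi)-3\eta.\tag{12}$$

The upper estimate uses the rank, as in the Welch bound [16]. Write $H=BB^T$ and $\mathbf f=B\Gamma$, with $\Gamma$ standard Gaussian in $\mathbf R^m$. Since $\mathrm{Cov}(\mathbf z)\in\mathcal C(\mathbf w)$, the Cauchy–Schwarz inequality and (8) give
$$E\,\mathbf f^T\mathbf z\le\big(E\|\Gamma\|_2^2\big)^{1/2}\big(E\,\mathbf z^TH\mathbf z\big)^{1/2}\le\sigma\sqrt m=(1+20\eta)\,n\sqrt\Delta.\tag{13}$$
Combining (10), (12) and (13),
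$$\theta+\beta\sqrt{\tau_k(V)^2-1}\le(1+28\eta)\sqrt\Delta\le\sqrt\Delta+\frac1{\sqrt\Delta}.\tag{14}$$

Finally we estimate $\theta$. By (14), $\theta^2\le2\Delta$. Also $\theta=e^{-t_0^2/2}/(p\sqrt{2\pi})$ and $0\le t_0\le\theta$, so
$$\theta^2\ge2\log(1/p)-\log(2\pi\theta^2)\ge2\log\rho-200\log\Delta .$$
This gives $\theta\ge\sqrt{2\log\rho}-200\log\Delta/\sqrt{2\log\rho}$. It also gives $\log\rho\le101\Delta$, so the term $1/\sqrt\Delta$ in (14) is $O(1/\sqrt{\log\rho})$. Inserting both estimates in (14) completes the proof of Theorem 1.
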